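# Bounded Regression on Fixed-Cardinality Subsets: Active Items and Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a response on the $k$-subsets of $d$ items that has interactions of order at most $D$ and takes values in $[-1,1]$. We show that the range constraint alone forces active-item structure. Put $m=\min(k,d-k)$, $\alpha=m/d$, and $N=\binom dk$. For $1\le q\le d/4$, the worst-case squared distance from the order-$r$ harmonic component to the functions of $q$ items has exact order $\alpha^r/q+m^{-r}+1/\log N$. We deduce the minimax risk for all $d$, $k$, and sample sizes, up to constants depending on $D$, whenever the noise level is bounded below. For polynomially sparse subsets, the risk can stall at $1/\log N$ while the sample size grows by a factor $d^{D-1}$. We also determine the order of the Bohnenblust–Hille constant on every slice. Finally, we let $D$ grow and show that the largest possible variance of the response is $\min\{1,D^2(\alpha+1/m)\}$, up to a factor of order $\log(2D)$.

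**Keywords.** Bounded polynomials; fixed-cardinality subsets; Johnson graph; juntas; minimax estimation; Bohnenblust–Hille inequality.

## 1 Introduction

Imagine a laboratory that draws random pools of 100 reagents from a catalogue of 10,000 and records whether each pool triggers a reaction. A model with main effects and pairwise interactions has about $5\times10^7$ free parameters, so a parameter count suggests that little can be learned. The quantity being modelled, however, is a probability. It must lie between zero and one on every pool, including pools that would never be drawn by chance. We ask how much this constraint reduces the difficulty of the problem.

We work in the model of Biau (2026). Let $\mathcal S_{d,k}$ be the collection of $k$-subsets of $[d]$, with $1\le k\le d-1$, and set
$$
N=\binom dk,\qquad m=\min(k,d-k),\qquad \alpha=\frac md .
$$
The data are $n$ noisy values of a function $f$ at independent uniform subsets. If $U_D$ denotes the space of responses with interactions of order at most $D$, our parameter class is
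$$
\mathcal B_D=\{f\in U_D:\ |f(S)|\le1\text{ for every }S\in\mathcal S_{d,k}\}.
$$
Any other bounded range reduces to this one by an affine change of scale.

**Boundedness and active items.** Biau (2026) studies low interaction order and dependence on few items as two separate structures. For bounded responses they are linked. An additive response can stay bounded by loading a single item, which gives variance of order $\alpha$. It can also give every item an effect of size $1/m$, which gives variance of order $1/m$. Our first result extends this dichotomy to all orders. The order-$r$ component of any $f\in\mathcal B_D$ is within squared distance of order
$$
\frac{\alpha^r}{q}+v_r,\qquad v_r=\frac1{m^r}+\frac1{\log N},\tag{1}
$$
of a function of $q$ items, and each of the three terms is necessary. We call $v_r$ the *diffuse level*. It is the amount of variance that a bounded response can spread over all interactions of order $r$.

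**Minimax risk.** Balancing (1) against the cost of selecting and fitting $q$ items gives the exact minimax rate. For fixed $k$, boundedness leaves the parameter count $d^D$ unchanged. For $k$ near $d/2$, a fixed accuracy requires only of order $\log d$ observations. In between, the risk can have long plateaus, whose heights are the diffuse levels.

**Growing interaction order.** When $1\ll m\ll d$, every member of $\mathcal B_D$ is almost constant. We show that this remains true until $D$ reaches $\min(\sqrt m,\sqrt{d/m})$, up to a logarithmic factor. At $k=\sqrt d$, for example, a bounded response with nonvanishing variance needs interactions of order about $d^{1/4}$.

**Contributions and scope.** The main results are Theorems 4.1, 5.1, and 6.1. The first two are sharp up to constants depending on $D$, the second provided that the noise level is bounded below. The third has universal constants and a gap of at most $\log(2D)$. We are not aware of earlier sharp results for bounded real-valued polynomials on unbalanced slices. We make no claim of computational efficiency.

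After a review of the literature in Section 2, we fix notation in Section 3. Sections 4–6 present the three theorems, and Section 7 discusses their limits. All proofs are in the Supplementary Material.

## 2 Related work

**Regression on a slice.** Biau (2026) obtains minimax bounds over Johnson–Sobolev ellipsoids and computes the dimensions of the active-item spaces. He also proves that an unknown set of $q$ active items contributes a term $\sigma^2q\log(ed/q)/n$ to the lower bound. His classes are defined by quadratic constraints, and sparsity is assumed. We use his setting and his packing of supports. The support-selection term in our rate is the familiar one for $\ell_1$-balls (Donoho and Johnstone, 1994).

**Bounded polynomials on product domains.** Bounded low-degree functions on the cube are close to juntas (Dinur et al., 2007). Eskenazis and Ivanisvili (2022) learn them to squared error $\delta$ from $O_D(\delta^{-D-1}\log d)$ samples, and Eskenazis et al. (2023) show that the logarithm is necessary. The upper bound rests on the inequality of Bohnenblust and Hille (1931) in the Boolean form of Defant et al. (2019). Recent work gives polynomial constants on the cube (Ivanisvili, 2026; Slote et al., 2026) and extensions to Hamming schemes (Defant et al., 2026).

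These results assume a bound on a whole product domain. Our conclusions for balanced slices are analogous to them, but Corollary 4.3 shows that the dimension-free inequality fails as soon as $\alpha\to0$. From this literature we borrow the mixed-norm argument of Littlewood (1930) and random-sign constructions (Kahane, 1985). We also borrow the use of Markov's and Bernstein's inequalities to bound influences (Nisan and Szegedy, 1994; Bačkurs and Bavarian, 2014; Filmus et al., 2016).

**Low-degree functions on slices.** Filmus and Ihringer (2019) and Keller and Klein (2020) prove junta theorems for Boolean functions of low, or nearly low, degree on a slice. The diffuse responses that produce $v_r$ are far from Boolean and are not covered by these theorems. A competition between a power of $k$ and $\sqrt{d/k}$, as in Section 6, also occurs in quantum approximate counting (Aaronson et al., 2020), where the task is to distinguish two slices.

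**Discrepancy.** The term $1/\log N$ has a combinatorial precursor. Erdős and Spencer (1972, 1974) study imbalances in two-colored hypergraphs. For graphs and $k\gtrsim\log d$, they find a set of at most $k$ vertices with imbalance of order $k^{3/2}\sqrt{\log(ed/k)}$. Bollobás and Scott (2015) treat the discrepancy of weighted hypergraphs level by level. We need a bound in terms of the Euclidean norm of arbitrary weights, for every $k$. This is possible only after a set of heavy items has been removed. The induction in Lemma A.3 is in the spirit of the search for complete multipartite hypergraphs in Erdős (1964).

## 3 Model and harmonic coefficients

### 3.1 Observations and risk

The norm $\|\cdot\|_2$, distances, and variances refer to the uniform law on $\mathcal S_{d,k}$. We observe $Y_j=f(S_j)+\varepsilon_j$ for $1\le j\le n$. The $S_j$ are independent and uniform. The errors are i.i.d., independent of the design, and satisfy $\mathbb E e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}$ for all real $t$. The minimax risk is
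$$
R_n^\star(\mathcal B_D)=\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-f\|_2^2,
$$
where the supremum runs over $f\in\mathcal B_D$ and all such error laws.

Throughout, $1\le D\le m$. Except in Section 6 and its proof, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $D$ and may change from line to line.

### 3.2 Harmonic levels and juntas

Write $x_a=\mathbf 1_{\{a\in S\}}$ and $h_T=\prod_{a\in T}x_a$. The space $U_r$ is spanned by the $h_T$ with $|T|\le r$. Let $V_r=U_r\cap U_{r-1}^\perp$, with $U_{-1}=\{0\}$, and let $P_r$ be the orthogonal projector onto $V_r$. The Johnson Laplacian $L_J$ acts on $V_r$ as multiplication by $\gamma_r=r(d-r+1)/d$, and $e^{-L_J}$ is a Markov operator (Biau, 2026, Sections 3–4). For $J\subseteq[d]$, let $\mathcal Q_J$ be the space of functions of $S\cap J$.

An array $(\beta_T)_{|T|=r}$ is *harmonic* if $\sum_{T\supset R}\beta_T=0$ whenever $|R|=r-1$. We use two classical facts, valid for $1\le r\le m$ (see Filmus, 2016; Filmus and Mossel, 2019). First, the harmonic arrays are spanned by the coefficient arrays of the products
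$$
(x_{a_1}-x_{b_1})\cdots(x_{a_r}-x_{b_r})\tag{2}
$$
formed from $2r$ distinct items. Second, $\beta\mapsto\sum_T\beta_Th_T$ maps the harmonic arrays bijectively onto $V_r$, with
$$
\Big\|\sum_T\beta_Th_T\Big\|_2^2=\kappa_r\sum_T\beta_T^2,\qquad \kappa_r=\frac{(k)_r(d-k)_r}{(d)_{2r}}\asymp\alpha^r .\tag{3}
$$
Here $(k)_r$ is the falling factorial.

The orthogonal complement of the harmonic arrays is spanned by the arrays $\mathbf 1_{\{T\supset R\}}$, which represent functions in $U_{r-1}$. Hence every array $b$, harmonic or not, satisfies
$$
\Big\|P_r\sum_{|T|=r}b_Th_T\Big\|_2^2\le\kappa_r\sum_Tb_T^2 .\tag{4}
$$

Complementation preserves $V_r$, $\mathcal Q_J$, and $\mathcal B_D$, and it multiplies harmonic coefficients by $(-1)^r$. In all proofs we therefore take $k=m\le d/2$. We often use $\log N\le k\log(e/\alpha)$ and $\log N\le d$.

## 4 Active-item structure of bounded responses

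**Theorem 4.1 (Sharp junta approximation).** *For $1\le r\le D$ and every integer $0\le q\le d/4$,*
$$
\sup_{f\in\mathcal B_D}\ \min_{|J|\le q}\ \operatorname{dist}(P_rf,\mathcal Q_J)^2\ \asymp\ \frac{\alpha^r}{q+1}+\frac1{m^r}+\frac1{\log N}.
$$

At $q=0$, the theorem says that the largest variance available at order $r$ is comparable to $\alpha^r+v_r$. Summing over $r$ gives
$$
\sup_{f\in\mathcal B_D}\operatorname{Var}(f)\asymp\frac md+\frac1m .\tag{5}
$$
The range constraint is thus most restrictive when $m$ is near $\sqrt d$.

The upper bound follows from (4) and a statement about coefficients.

**Proposition 4.2 (Coefficient concentration).** *Let $f\in\mathcal B_D$ and $1\le r\le D$, and let $\beta$ be the harmonic array of $P_rf$. For every integer $q\ge0$, there is a set $J$ with $|J|\le q$ such that*
$$
\sum_{T\not\subseteq J}\beta_T^2\le C\Big(\frac1{q+1}+\frac{v_r}{\alpha^r}\Big).
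$$

The active items are taken from the $m$-set that carries the largest sum of squared coefficients. Its weaker half contributes only $O(1/m)$ to this sum. By maximality, no replacement for that half can contribute more. This already proves the proposition with $1/m$ in place of $v_r$.

The remaining gain uses the freedom to choose $m$ items among $d$. We show that the effect of an item in a random context has tails at least as heavy as Gaussian ones, in a sense that requires no assumption on the coefficients. Selecting the items with the largest effects then supplies the factor $\log(e/\alpha)$.

**Corollary 4.3 (Bohnenblust–Hille constants of a slice).** *For $1\le r\le m$, with constants depending only on $r$,*
$$
\sup_{g\in V_r,\ \|g\|_\infty\le1}\ \|\beta(g)\|_{\ell_{2r/(r+1)}}\asymp\Big(\frac{d\,v_r}{\alpha^r}\Big)^{1/2},
$$
*where $\beta(g)$ is the harmonic array of $g$. This quantity stays bounded if and only if $\alpha$ stays bounded away from zero.*

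## 5 Nonasymptotic minimax risk

For $1\le r\le D$ and $1\le q\le d$, define
$$
a_r(q)=\frac{\alpha^r}q+v_r,\qquad H_r(q)=q^r+q\log\frac{ed}q .
$$
The first quantity is the approximation error of Section 4. The second accounts for the order-$r$ coefficients on $q$ items and for the choice of these items. For $\eta>0$, set
$$
\Psi(\eta)=\min(1,\eta)+\max_{1\le r\le D}\ \max_{1\le q\le d}\ \min\{a_r(q),\ \eta H_r(q)\}.
$$
The first term is the cost of the intercept.

**Theorem 5.1 (Minimax risk for bounded responses).** *For all $d$, $k$, $n\ge1$, and $\sigma^2>0$,*
$$
c\,\Psi\Big(\frac{\sigma^2}n\Big)\le R_n^\star(\mathcal B_D)\le C\,\Psi\Big(\frac{1+\sigma^2}n\Big)\le C\Big(1+\frac1{\sigma^2}\Big)\Psi\Big(\frac{\sigma^2}n\Big).
$$

The upper bound is attained by least squares over a finite net of $\mathcal B_D$. To interpret the rate, take $\sigma=1$ and write $R_n^\star=R_n^\star(\mathcal B_D)$.

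If $m$ is fixed, the diffuse levels are of order one, and $R_n^\star$ has order $\min(1,d^D/n)$.

If $\log d\le m\le\sqrt d$ and $D\ge2$, then $a_r(q)\asymp v_r$ and
$$
R_n^\star\asymp\frac1n+\min\Big\{\frac1m,\frac dn\Big\}+\min\Big\{\frac1{m\log d},\frac{d^D}n\Big\}.
$$
By (5), the sample mean is rate-optimal up to $n=dm$. The risk then decreases by a logarithmic factor. It stays at $1/(m\log d)$ for all $n$ between $dm\log d$ and $d^Dm\log d$.

If $\alpha$ is bounded below, then $a_r(q)$ has order $1/q$, and the risk has order
$$
\min\Big\{1,\ \frac{d^D}n,\ n^{-1/(D+1)}+\sqrt{\frac{\log(e+d^2/n)}n}\Big\}.
$$
A sample of order $\delta^{-D-1}+\delta^{-2}\log d$ therefore gives risk $\delta$. The costs of fitting and of locating the active items add up, whereas the cube bound quoted in Section 2 multiplies $\delta^{-D-1}$ by $\log d$.

For general $\alpha$, level $r$ contributes the term $\alpha^r(n\alpha^r)^{-1/(r+1)}$ when $1\le n\alpha^r\le d^{r+1}$. Its effective sample size $n\alpha^r$ is, up to constants, the number of times that a rare pattern of $r$ items is observed.

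**Remark 5.2.** The rate $\Psi(1/n)$ also holds for binary outcomes $Y_j\in\{-1,1\}$ with conditional mean $f(S_j)$. The proof of the upper bound uses the noise only through its conditional moment generating function. For the lower bound, one halves the test functions, after which the divergence between two of the sampling laws is at most $Cn\|f-f'\|_2^2$.

## 6 Growing interaction order

The constants in (5) depend on $D$. A different argument makes this dependence nearly exact.

**Theorem 6.1 (Variance of a bounded response).** *There are universal constants $c,C>0$ such that, for all $1\le D\le m$,*
$$
c\min\Big\{1,\ D^2\Big(\frac md+\frac1m\Big)\Big\}\le\sup_{f\in\mathcal B_D}\operatorname{Var}(f)\le CD^2\Big(\frac md+\frac{\log(2D)}m\Big).
$$

Since the variance never exceeds one, the order is determined exactly when $m^2\ge d\log(2D)$. If $k=\lfloor d^\theta\rfloor$ with $0<\theta<1$, the smallest order compatible with a fixed small variance is $d^{\min(\theta,1-\theta)/2}$, up to a factor of order $\sqrt{\log d}$.

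The lower bound comes from Chebyshev polynomials. For the upper bound, we split the items into $m$ random blocks and select one item from each. Bernstein's inequality bounds the sum of the standard deviations of the smoothed block effects. On a general product domain, one block could carry the whole sum. On the slice, items can be reassigned between blocks, and this forces the blocks to contribute almost equally.

## 7 Discussion

A bounded response of low interaction order consists of a part carried by a few items and a diffuse part. Their sizes are governed by $\alpha^r$ and $v_r$, and together they determine the minimax risk.

The same results are a caution about modelling. When $1\ll m\ll d$, a probability that varies appreciably across subsets cannot be exactly a low-order polynomial. It may still be well approximated by one in $L^2$, but the approximating polynomial must then take very large values on some subsets. Our rates therefore do not transfer to bounded responses that are only smooth in the Johnson–Sobolev sense.

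We leave three points open. We do not know whether the factor $\log(2D)$ in Theorem 6.1 is necessary. The two bounds of Theorem 5.1 separate as $\sigma\to0$, where the coverage of the design must matter. We also do not know whether the exact rate can be attained in polynomial time.

# Supplementary Material

Recall that $k=m\le d/2$ throughout.

## A Active-item proofs

### A.1 A multilinear form of the range constraint

To an array $(\beta_T)_{|T|=r}$ we associate the symmetric form
$$
\beta(y_1,\dots,y_r)=\sum_{a_1,\dots,a_r\text{ distinct}}\beta_{\{a_1,\dots,a_r\}}\,y_1(a_1)\cdots y_r(a_r).
$$
Let $\mathcal Y$ be the set of vectors in $\{-1,0,1\}^d$ with at most $k$ nonzero entries, and let $e_1,\dots,e_d$ be the coordinate vectors.

**Lemma A.1.** *If $f\in\mathcal B_D$ and $\beta$ is the harmonic array of $P_rf$, then $|\beta(y_1,\dots,y_r)|\le C$ for all $y_1,\dots,y_r\in\mathcal Y$.*

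*Proof.* The numbers $\gamma_0,\dots,\gamma_D$ lie in $[0,D]$, and $\gamma_{j+1}-\gamma_j=1-2j/d\ge1/D$ for $j<D$. By Lagrange interpolation, $P_r$ agrees on $U_D$ with a polynomial in $e^{-L_J}$ of degree $D$ whose coefficients are bounded by $C$. Since $e^{-L_J}$ contracts the supremum norm, $\|P_rf\|_\infty\le C$.

Put $g(y)=\sum_T\beta_T\prod_{a\in T}y(a)$. For $|A|\le k$,
$$
\mathbb E[g(\mathbf 1_S)\mid S\supseteq A]=\frac{(d-k)_r}{(d-|A|)_r}\,g(\mathbf 1_A).
$$
It suffices to check this for a product (2). Both sides vanish unless $A$ contains exactly one item of each pair. In that case the ratio is the conditional probability that $S$ avoids the $r$ partners. The ratio is at least $c$, so $|g(\mathbf 1_A)|\le C$.

For $k<|A|\le rk$, the value $g(\mathbf 1_A)$ is $(|A|)_r/(k)_r$ times the average of $g$ over the $k$-subsets of $A$. It is again bounded by $C$. Because $g$ is multi-affine and homogeneous, $|g(y)|\le C$ for every $y\in[0,r]^d$ with at most $rk$ nonzero entries. The identity
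$$
\beta(y_1,\dots,y_r)=\sum_{I\subseteq[r]}(-1)^{r-|I|}\,g\Big(\sum_{i\in I}y_i\Big)
$$
proves the lemma for nonnegative $y_i$. Splitting each $y_i$ into its positive and negative parts gives the general case. ∎

### A.2 Tails of sparse multilinear forms

For a square-integrable random variable $Z$ and $t>0$, write $\tau(Z,t)=\mathbb E[Z^2\mathbf 1_{\{|Z|>t\}}]$. If $Z'$ is symmetric and independent of $Z$, then $ZZ'\ge0$ with conditional probability at least $1/2$. Hence
$$
\tau(Z,t)\le2\,\tau(Z+Z',t).\tag{6}
$$

**Lemma A.2.** *Let $G$ be a sum of $h\ge1$ independent copies of a symmetric variable $Z$. For $u>0$ and $0<\theta\le1$,*
$$
\tau(Z,u)\le\theta u^2+(300/\theta)^h\,\tau(G,hu).
$$

*Proof.* By scaling, take $u=1$. Inequality (6) gives $\tau(Z,h)\le2\tau(G,h)$, so it remains to bound $E=\mathbb E[Z^2\mathbf 1_{\{1<|Z|\le h\}}]$. For integers $j\ge0$ with $2^j<h$, let $\pi_j=\mathbb P(|Z|>2^j)$. If $\pi_j\le\theta8^{-j-1}$ for all these $j$, then $E\le\sum_j4^{j+1}\pi_j\le\theta$.

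Otherwise, fix $j$ with $\pi_j>\theta8^{-j-1}$ and put $\ell=\lceil h2^{-j}\rceil$. Then $\ell\le h$ and $j\ell\le2jh2^{-j}\le h$. The event $\{G>h\}$ occurs if the first $\ell$ summands exceed $2^j$ and the others have a nonnegative sum. Therefore
$$
\mathbb P(G>h)\ge\tfrac12(\pi_j/2)^\ell\ge\tfrac12(\theta/128)^h .
$$
It follows that $E\le h^2\le2(128/\theta)^h\tau(G,h)$. In both cases the stated bound holds. ∎

Call $\xi=\sum_{l=1}^k\epsilon_le_{X_l}$ a *sparse random vector* if the $X_l$ are uniform on $[d]$, the $\epsilon_l$ are uniform signs, and all these variables are independent.

**Lemma A.3.** *For each $j\ge1$ there is a constant $C_j$ with the following property. Let $G=b(\xi_1,\dots,\xi_j)$, where $b$ is any $j$-linear form and the $\xi_i$ are independent sparse random vectors. Then, for $1\le p\le k^j$ and $t>0$,*
$$
\mathbb EG^2\le C_j\frac{t^2}p+e^{C_jp}\,\tau(G,t).
$$

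*Proof.* Given $\xi_2,\dots,\xi_j$, the variable $G$ is a sum of $k$ i.i.d. symmetric terms. The bounds in (6) and Lemma A.2 are linear in $\tau$, so they may be applied conditionally and then averaged.

Suppose first that $p\le k$. Put $h=\lceil p\rceil$, form $h$ disjoint groups of $\lfloor k/h\rfloor\ge k/(2h)$ terms, and let $Z$ be the sum of one group. Apply Lemma A.2 with $u=t/h$ and $\theta=1$, and restore the leftover terms by (6). This gives
$$
\mathbb EG^2\le2h\,\mathbb EZ^2\le2h\{u^2+\tau(Z,u)\}\le\frac{4t^2}h+4h\,300^h\,\tau(G,t).
$$
Since $p\le h\le2p$, this is the required bound. In particular, the lemma holds for $j=1$.

Now let $p>k$, so that $j\ge2$, and argue by induction. Let $Z=\epsilon_1b(e_{X_1},\xi_2,\dots,\xi_j)$ be a single term, so that $\mathbb EG^2=k\,\mathbb EZ^2$. Put $u=t/k$ and $C'=C_{j-1}$. Given $(\epsilon_1,X_1)$, the induction hypothesis applies with parameter $p/k$ and yields
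$$
\mathbb EZ^2\le C'\frac{ku^2}p+e^{C'p/k}\tau(Z,u).
$$
Apply Lemma A.2 with $h=k$ and $\theta=e^{-(C'+1)p/k}$. As $e^{-p/k}\le k/p$, we obtain
$$
\mathbb EZ^2\le(C'+1)\frac{t^2}{kp}+300^ke^{(2C'+1)p}\,\tau(G,t).
$$
Multiplying by $k$ and using $k<p$ completes the induction. ∎

### A.3 Proof of Proposition 4.2

If $k<2D$, then $v_r\ge c$, and $J=\varnothing$ works by (3). Assume that $k\ge2D$. By Lemma A.1, we may rescale $\beta$ so that
$$
|\beta(y_1,\dots,y_r)|\le1\qquad(y_1,\dots,y_r\in\mathcal Y).\tag{7}
$$
We use Khinchin's inequality in its iterated form: a $j$-linear form $Z$ in $j$ independent vectors of uniform signs satisfies $\mathbb EZ^4\le3^j(\mathbb EZ^2)^2$. By Hölder's inequality, it also satisfies $\mathbb E|Z|\ge3^{-j/2}(\mathbb EZ^2)^{1/2}$.

*Step 1: the active items.* Put $w(A)=\sum_{T\subseteq A}\beta_T^2$, and let $A^\star$ maximize $w$ among sets of size $k$. For $a\in A^\star$, set $w_a=\sum_{a\in T\subseteq A^\star}\beta_T^2$.

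Let $y_2,\dots,y_r$ be independent uniform sign vectors supported on $A^\star$. Optimizing over $y_1$ in (7) gives $\sum_{a\in A^\star}|\beta(e_a,y_2,\dots,y_r)|\le1$. Taking expectations yields $\sum_{a\in A^\star}\sqrt{w_a}\le C$, so the $i$-th largest $w_a$ is at most $C/i^2$. If $J_q$ consists of the $q$ items with the largest $w_a$, then
$$
w(A^\star)-w(J_q)\le\frac C{q+1},\qquad0\le q\le k .\tag{8}
$$

Put $k'=\lfloor k/2\rfloor\ge r$ and $J^\star=J_{k'}$. We shall prove that
$$
\alpha^r\sum_{T\not\subseteq J^\star}\beta_T^2\le Cv_r .\tag{9}
$$
The proposition then follows with $J=J^\star$ if $q\ge k'$. If $q<k'$, it follows with $J=J_q$ by (8).

*Step 2: replacement.* By (8) and the maximality of $A^\star$,
$$
w(J^\star\cup B)-w(J^\star)\le C/k\qquad\text{whenever }|B|\le k'.\tag{10}
$$
Averaging over all $k'$-subsets $B$ of $[d]\setminus J^\star$ gives
$$
\sum_{T\not\subseteq J^\star}\alpha^{|T\setminus J^\star|}\beta_T^2\le C/k .\tag{11}
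$$
This proves (9) if $r=1$. It also proves (9) if $\alpha$ exceeds a constant $\alpha_0=\alpha_0(D)>0$, to be chosen below, because then $\log N\le Ck$.

Assume from now on that $r\ge2$ and $\alpha\le\alpha_0$. By (11), the sets $T$ that meet $J^\star$ contribute at most $C\alpha/k=C/d\le C/\log N$ to (9). It remains to treat the array $b_T=\beta_T\mathbf 1_{\{T\cap J^\star=\varnothing\}}$. Its form is obtained by restricting the arguments of $\beta$ to $[d]\setminus J^\star$, so it satisfies (7). Moreover, (10) gives
$$
\sum_{T\subseteq B}b_T^2\le C/k\qquad\text{whenever }|B|\le rk,\tag{12}
$$
after averaging over the $k'$-subsets of $B$ if $|B|>k'$.

*Step 3: the diffuse part.* Let $\xi_2,\dots,\xi_r$ be independent sparse random vectors. Obtain $\widetilde\xi_i\in\mathcal Y$ from $\xi_i$ by deleting every draw whose position is repeated within $\xi_i$. Define
$$
G_a=b(e_a,\xi_2,\dots,\xi_r),\qquad\widetilde G_a=b(e_a,\widetilde\xi_2,\dots,\widetilde\xi_r),
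$$
and
$$
\Sigma=\sum_{a=1}^d\mathbb EG_a^2=r!\,\alpha^{r-1}\sum_Tb_T^2 .
$$
Given the positions, distinct tuples of draws contribute orthogonal terms to $G_a$. Given the positions in one tuple, the probability that one of its draws is deleted is at most $r\alpha$. Hence
$$
\sum_a\mathbb E(G_a-\widetilde G_a)^2\le r\alpha\Sigma .\tag{13}
$$

Condition on all positions, and let $\varsigma_a^2$ be the conditional second moment of $\widetilde G_a$. By (12), any $k$ of the numbers $\varsigma_a^2$ sum to at most $C/k$. Let $A$ index the $k$ largest, so that $\varsigma_a^2\le C/k^2$ for $a\notin A$. By (7), for every choice of signs, fewer than $k$ indices satisfy $|\widetilde G_a|>1/k$. The Cauchy–Schwarz inequality therefore gives
$$
\sum_a\widetilde G_a^2\,\mathbf 1_{\{|\widetilde G_a|>1/k\}}\le\sum_{a\in A}\widetilde G_a^2+\Big(k\sum_{a\notin A}\widetilde G_a^4\Big)^{1/2}.
$$
We average over the signs, using Jensen's and Khinchin's inequalities, and then over the positions. The result is
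$$
\sum_a\tau(\widetilde G_a,1/k)\le\frac Ck+C\Big(\frac{kd}{k^4}\Big)^{1/2}\le\frac C{k\sqrt\alpha}.\tag{14}
$$

Either $|\widetilde G_a|\ge|G_a|/2$ or $|G_a-\widetilde G_a|\ge|G_a|/2$. Consequently,
$$
\tau(G_a,2/k)\le4\,\tau(\widetilde G_a,1/k)+4\,\mathbb E(G_a-\widetilde G_a)^2 .
$$
Set
$$
p=\min\Big\{k^{r-1},\ \frac{\log(1/\alpha)}{4C_{r-1}}\Big\},
$$
and choose $\alpha_0$ small enough that $p\ge1$ and $4r\alpha^{3/4}\le1/2$. Apply Lemma A.3 to each $G_a$ with $t=2/k$ and sum over $a$. By (13) and (14),
$$
\Sigma\le\frac{Cd}{k^2p}+\alpha^{-1/4}\Big(\frac C{k\sqrt\alpha}+4r\alpha\Sigma\Big).
$$
The term in $\Sigma$ on the right is absorbed by the left-hand side. Multiplying by $\alpha$, we find
$$
\alpha^r\sum_Tb_T^2\le\frac C{kp}+\frac{C\alpha^{1/4}}k\le C\Big(\frac1{k^r}+\frac1{k\log(e/\alpha)}\Big)\le Cv_r .
$$
This proves (9). ∎

### A.4 Bounded responses with random signs

Let $r\le\ell\le\lfloor d/2\rfloor$. For each $r$-subset $I$ of $[\ell]$, put
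$$
\chi_I=\prod_{i\in I}(x_{2i-1}-x_{2i})\in V_r .
$$
By (3), $\|\chi_I\|_2^2=2^r\kappa_r$. Exchanging the items $2i-1$ and $2i$ changes the sign of $\chi_I$ if $i\in I$ and fixes it otherwise. Hence the $\chi_I$ are mutually orthogonal. For the same reason, $\chi_I\perp\mathcal Q_J$ whenever one of its pairs is disjoint from $J$.

**Lemma A.4.** *There is $\Gamma>0$ such that $f_\omega=\Gamma^{-1}\sum_I\omega_I\chi_I$ satisfies $\|f_\omega\|_\infty\le1$ for at least half of the sign arrays $\omega$. The common squared norm $\lambda_\ell$ of these functions satisfies $\lambda_\ell\ge c\alpha^r/\ell$ and $\lambda_{\lfloor d/2\rfloor}\ge cv_r$.*

*Proof.* At a fixed $S$, at most $K=\min(\ell,k)^r$ of the values $\chi_I(S)$ are nonzero. As $S$ varies, the vector of these values takes at most $M=\min(3^\ell,N)$ different forms. Hoeffding's inequality, a union bound, and the trivial bound $K$ allow the choice
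$$
\Gamma^2=\min\{K^2,\ 2K\log(4M)\}.
$$
Then $\lambda_\ell\asymp\ell^r\alpha^r/\Gamma^2$. The two claims follow from $\Gamma^2\le C\ell^{r+1}$ and $\Gamma^2\le Ck^r\min(k^r,\log N)$, respectively. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.3

Let $J$ be given by Proposition 4.2. The function $P_r\sum_{T\subseteq J}\beta_Th_T$ belongs to $\mathcal Q_J$, because $P_r$ commutes with the permutations of $[d]\setminus J$. By (4),
$$
\Big\|P_rf-P_r\sum_{T\subseteq J}\beta_Th_T\Big\|_2^2\le C\Big(\frac{\alpha^r}{q+1}+v_r\Big).\tag{15}
$$
This is the upper bound in Theorem 4.1.

For the lower bound, take a bounded $f_\omega$ from Lemma A.4 with $\ell\ge2q$. A set $J$ of size at most $q$ misses at least half of the $\ell$ pairs. At least half of the $\chi_I$ are therefore orthogonal to $\mathcal Q_J$, and $\operatorname{dist}(f_\omega,\mathcal Q_J)^2\ge\lambda_\ell/2$. Since $q\le d/4$, both $\ell=\max(2q,r)$ and $\ell=\lfloor d/2\rfloor$ are admissible. They give the lower bounds $c\alpha^r/(q+1)$ and $cv_r$. ∎

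For Corollary 4.3, apply Proposition 4.2 with $D=r$ and $q=k$. Since $\alpha^r/k\le1/d\le v_r$, we have $\sum_{T\not\subseteq J}\beta_T^2\le Cv_r/\alpha^r$. There are at most $d^r$ such coefficients, so Hölder's inequality bounds their $\ell_{2r/(r+1)}$-norm by $C(dv_r/\alpha^r)^{1/2}$.

The inequality of Bohnenblust and Hille (1931) states that the $\ell_{2r/(r+1)}$-norm of the coefficients of an $r$-linear form is at most a constant, depending only on $r$, times its maximum over sign vectors. Together with Lemma A.1, it bounds the norm of the coefficients with $T\subseteq J$ by $C$. As $dv_r\ge1$, the upper bound follows.

For the lower bound, use Lemma A.4 with $\ell=\lfloor d/2\rfloor$. The harmonic array of $f_\omega$ has at least $cd^r$ nonzero entries of equal modulus, and their squares sum to at least $cv_r/\alpha^r$. The last assertion of the corollary follows from $1\le dv_r\le C/\alpha$. ∎

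## B Minimax proofs

### B.1 Lower bound in Theorem 5.1

Put $\eta=\sigma^2/n$. Suppose that $\mathcal B_D$ contains $M\ge2$ functions with squared norms at most $\lambda$ and mutual squared distances at least $\lambda/8$. Then
$$
R_n^\star(\mathcal B_D)\ge c\min\{\lambda,\ \eta\log M\}.\tag{16}
$$
To see this, multiply the functions by $t$, where $t^2=\min\{1,c_0\eta\log M/\lambda\}$. They remain in $\mathcal B_D$. Under Gaussian noise, the Kullback–Leibler divergence between any two of the sampling laws is at most $2t^2\lambda/\eta\le2c_0\log M$. For a small universal $c_0$, (16) follows from Tsybakov (2009, Theorem 2.2 if $M=2$ and Theorem 2.5 otherwise).

The constant functions $\pm1$ give the term $\min(1,\eta)$. For the other terms, note that $\min\{a_r(q),\eta H_r(q)\}$ is at most
$$
\min\Big\{\frac{\alpha^r}q,\eta q^r\Big\}+\min\{v_r,2\eta d^r\}+\min\Big\{\frac\alpha q,\eta q\log\frac{ed}q\Big\}.\tag{17}
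$$

In Lemma A.4, put $p=\binom\ell r$. A Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all sign arrays. Greedy selection thus produces at least $e^{p/8}/2$ arrays with $\|f_\omega\|_\infty\le1$ at mutual Hamming distance at least $p/4$. An antipodal pair always provides two such arrays. We may therefore take $\log M\ge p/16$. The corresponding functions are at squared distance at least $\lambda_\ell$, so (16) gives
$$
R_n^\star(\mathcal B_D)\ge c\min\{\lambda_\ell,\ \eta\ell^r\}.
$$
The choices $\ell=\min\{\max(q,r),\lfloor d/2\rfloor\}\asymp q$ and $\ell=\lfloor d/2\rfloor$ account for the first two terms of (17).

If $q>d/4$, the third term is comparable to the first term with $r=1$. If $q\le d/4$, there are $M\ge2$ sets of size $q$ with $|J\triangle J'|\ge q/4$ and $\log M\ge(q/20)\log(ed/q)$ (Biau, 2026, proof of Proposition 5.2). The functions $f_J(S)=|S\cap J|/q-\alpha$ lie in $\mathcal B_D$ and satisfy
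$$
\|f_J\|_2^2\le\frac\alpha q,\qquad\|f_J-f_{J'}\|_2^2=\kappa_1\frac{|J\triangle J'|}{q^2}\ge\frac\alpha{8q}.
$$
A last application of (16) completes the proof. ∎

### B.2 Upper bound in Theorem 5.1

The next lemma is a standard local-entropy argument in the tradition of Birgé (1983). We give the proof for our noise class.

**Lemma B.1.** *Let $H\ge1$ and $\delta^2\ge(1+\sigma^2)H/n$. Suppose that every member of $\mathcal B_D$ is within distance $\delta$ of one of at most $e^H$ fixed linear spaces of dimension at most $H$. Then $R_n^\star(\mathcal B_D)\le C\delta^2$.*

*Proof.* Let $\mathcal N$ be a maximal $4\delta$-separated subset of $\mathcal B_D$, and let $\widehat f$ minimize the empirical squared error over $\mathcal N$. Fix the true response $f$ and a point $g_0\in\mathcal N$ within $4\delta$ of it. The approximants of distinct net points are $2\delta$-separated. A volume comparison in each linear space shows that at most $\{e(t+2)\}^H$ net points lie within $t\delta$ of $f$.

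Let $g\in\mathcal N$ satisfy $\|g-f\|_2\ge8\delta$. Put $\Delta=g-g_0$ and $u=\Delta\,(g+g_0-2f)$. Then
$$
|\Delta|\le2,\qquad|u|\le4|\Delta|,\qquad\mathbb Eu(S)\ge\tfrac34\|g-f\|_2^2,\qquad\|\Delta\|_2\le\tfrac32\|g-f\|_2 .
$$
The excess loss of $g$ over $g_0$ on one observation is $Z=u(S)-2\varepsilon\Delta(S)$. Take $\zeta=c_1/(1+\sigma^2)$ with $c_1$ small and universal. Integrating first over the noise and using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$
\mathbb Ee^{-\zeta Z}\le\mathbb Ee^{-\zeta u+2\zeta^2\sigma^2\Delta^2}\le1-\zeta\,\mathbb Eu+\zeta^2(2\sigma^2+25)\|\Delta\|_2^2\le e^{-\zeta\|g-f\|_2^2/2}.
$$
If $\widehat f=g$, the $n$ excess losses have a nonpositive sum. Hence $\mathbb P(\widehat f=g)\le\exp(-cH\|g-f\|_2^2/\delta^2)$. For integers $t\ge8$, it follows that
$$
\mathbb P\big(t\delta\le\|\widehat f-f\|_2<(t+1)\delta\big)\le\min\big\{1,\ e(t+3)e^{-ct^2}\big\}^H .
$$
Multiplying by $(t+1)^2\delta^2$ and summing over $t$ proves the lemma. ∎

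Now put $\eta=(1+\sigma^2)/n$. If $\eta\ge1$, the zero estimator suffices, so assume $\eta<1$. For each $r$, let $q_r$ be the largest $q\in[d]$ with $\eta H_r(q)\le a_r(q)$. If there is none, set $q_r=0$ and $H_r(0)=0$. By construction,
$$
\eta H_r(q_r)\le\Psi(\eta),\qquad\text{and}\qquad a_r(q_r+1)\le\Psi(\eta)\ \text{ if }q_r<d .
$$

To each choice of sets $J_1,\dots,J_D$ with $|J_r|=q_r$, attach the span of the constants and of the functions $P_rh_T$ with $T\subseteq J_r$ and $|T|=r$. With $H=1+\sum_rH_r(q_r)$, there are at most $e^H$ such spaces, each of dimension at most $H$.

A level with $q_r=d$ is represented exactly, and (15) applies to the other levels. Every $f\in\mathcal B_D$ is therefore within squared distance $C\Psi(\eta)$ of one of these spaces. Since $\eta H\le(D+1)\Psi(\eta)$, Lemma B.1 applies with $\delta^2=C\Psi(\eta)$. The last inequality of the theorem follows from $\Psi(t\eta)\le t\Psi(\eta)$ for $t\ge1$. ∎

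## C Proof of Theorem 6.1

All constants in this section are universal.

### C.1 Lower bound

Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and write $Z=|S\cap J|$.

First take $\ell=\min\{D,\lfloor(2\alpha)^{-1/2}\rfloor\}$ and $|J|=\ell^2$. The function $f=\mathsf T_\ell(1-2Z/\ell^2)$ belongs to $\mathcal B_D$. It equals $1$ at $Z=0$. At $Z=1$ it equals $\cos\{2\ell\arcsin(1/\ell)\}$, which is negative because the angle lies in $[2,\pi]$. Since $\ell^2\alpha\le1/2$, we have $\mathbb P(Z=0)\ge1/2$ and
$$
\mathbb P(Z=1)\ge\mathbb EZ-\mathbb E[Z(Z-1)]\ge\ell^2\alpha/2 .
$$
Thus $\operatorname{Var}(f)\ge\ell^2\alpha/4\ge c\min(1,D^2\alpha)$.

Next take $|J|=\lfloor d/2\rfloor$ and $X=(Z-\mathbb EZ)/k\in[-1,1]$. The hypergeometric variance formula gives $\operatorname{Var}(X)\ge1/(9k)$, and Hoeffding's inequality for sampling without replacement gives $\mathbb EX^4\le C/k^2$. For odd $\ell\le D$, the function $f=\sin(\ell\arcsin X)=\pm\mathsf T_\ell(X)$ lies in $\mathcal B_D$ and satisfies $|f-\ell X|\le C\ell^2X^2$. Therefore
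$$
\operatorname{Var}(f)^{1/2}\ge\frac\ell{3\sqrt k}-\frac{C\ell^2}k .
$$
Choose the largest odd $\ell\le\min(D,c_2\sqrt k)$ for a small constant $c_2$. If there is none, use $f=X$. In both cases $\operatorname{Var}(f)\ge c\min(1,D^2/k)$. ∎

### C.2 Upper bound

Since $\operatorname{Var}(f)\le1$, we may assume that $d\ge3k$ and that $k/D$ exceeds a large constant.

*Step 1: random blocks.* Let $Q=\lfloor d/k\rfloor\ge3$, and let $B_1,\dots,B_k$ be uniformly random disjoint sets of size $Q$. Given the blocks, let $z_i$ be independent and uniform in $B_i$, and put $F(z)=f(\{z_1,\dots,z_k\})$. Then $F$ is a sum of functions of at most $D$ coordinates. Its Hoeffding decomposition $F=\sum_IF_I$ thus involves only sets with $|I|\le D$. Set
$$
W=\mathbb E\operatorname{Var}(F\mid\text{blocks}).
$$

Two random disjoint transversals $S,S'$ of the blocks form a uniform pair of disjoint $k$-sets. The operator $g\mapsto\mathbb E[g(S')\mid S]$ acts on $V_r$ by the factor $(-1)^r(k)_r/(d-k)_r$, as one checks on (2). For $r\ge1$, this factor has modulus at most $1/2$. The variable $\{f(S)+f(S')\}/2$ therefore has variance at most $\frac34\operatorname{Var}(f)$. Its conditional mean given the blocks is that of $F$. Hence
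$$
\operatorname{Var}(f)\le4W .\tag{18}
$$

For $0<\rho\le1$, let $\mu_i$ be the mixture of the point mass at $z_i$, with weight $1-\rho$, and the uniform law on $B_i$, with weight $\rho$. Let $g_i(a)$ be the mean of $F$ when coordinate $i$ equals $a$ and the other coordinates are drawn independently from the $\mu_j$. Let $s_i$ be the standard deviation of $g_i$ under the uniform law on $B_i$.

Given the blocks, $\sum_is_i^2$ has mean $\sum_{I\ne\varnothing}|I|(1-\rho)^{2|I|-2}\|F_I\|_2^2$. Since the blocks are exchangeable,
$$
W=k\int_0^12(1-\rho)\,\mathbb Es_1^2\,d\rho,\qquad\mathbb Es_1^2=\mathbb E[s_1s_2]+\tfrac12\mathbb E(s_1-s_2)^2 .\tag{19}
$$

*Step 2: the sum of the block effects.* Let $\operatorname{osc}_iF(z)$ be the oscillation of $F$ in coordinate $i$, the other coordinates being fixed at their values in $z$. Starting from $z$, replace each coordinate independently with probability $t$ by its one-coordinate maximizer. The resulting mean of $F$ is a polynomial in $t$ of degree at most $D$, bounded by one on $[0,1]$. By Markov's inequality for polynomials, its derivative at zero is at most $2D^2$. Repeating the argument with minimizers gives
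$$
\sum_i\operatorname{osc}_iF(z)\le4D^2\qquad\text{for every }z .\tag{20}
$$
Averaging (20) under $\bigotimes_j\mu_j$ shows that $\sum_is_i\le2D^2$.

Next let $s_i'$ be the standard deviation of $g_i$ under $\mu_i$, so that $s_i'\ge\sqrt\rho\,s_i$. If $s_i'>0$, let $u_i=(g_i-\mathbb E_{\mu_i}g_i)/s_i'$ and define
$$
\mu_i^\vartheta=\Big(\cos\frac\vartheta2+u_i\sin\frac\vartheta2\Big)^2\mu_i .
$$
Otherwise, let $\mu_i^\vartheta=\mu_i$. These are probability measures whose weights are affine in $(\cos\vartheta,\sin\vartheta)$. The mean of $F$ under their product is thus a trigonometric polynomial of degree at most $D$, bounded by one. Its derivative at zero is $\sum_is_i'$, which is at most $D$ by Bernstein's inequality.

The two bounds on $\sum_is_i$ and exchangeability give
$$
k(k-1)\,\mathbb E[s_1s_2]\le\min\{D^2/\rho,\ 4D^4\}.\tag{21}
$$

*Step 3: comparison of two blocks.* Condition on $B=B_1\cup B_2$ and on $(B_i,z_i)_{i\ge3}$. The split of $B$ into $B_1$ and $B_2$ remains uniform. For distinct $a,b\in B$, let $G(a,b)$ be the mean of $f(\{a,b,X_3,\dots,X_k\})$, where the $X_i\sim\mu_i$ are independent. This function is symmetric and does not depend on the split. Its harmonic decomposition on the pairs of $B$ has the form
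$$
G(a,b)=G_0+\phi(a)+\phi(b)+\psi(a,b),\qquad\sum_a\phi(a)=0,\qquad\sum_{b\ne a}\psi(a,b)=0 .
$$

For $i=1,2$, let $\bar\phi_i$ and $t_i^2$ be the averages of $\phi$ and $\phi^2$ over $B_i$. Since $g_1(a)=\mathbb E_{b\sim\mu_2}G(a,b)$, the triangle and Jensen inequalities give
$$
|s_1-t_1|\le|\bar\phi_1|+\Big(\frac1Q\sum_{a\in B_1}\mathbb E_{b\sim\mu_2}\psi(a,b)^2\Big)^{1/2}.
$$
The last term has conditional mean square $\|\psi\|_2^2$. The same bound holds for the second block.

The balanced signs $\epsilon_a$ that encode the split satisfy $\mathbb E(\sum_a\epsilon_ay_a)^2\le2\sum_ay_a^2$ for every real vector $y$. Consequently, still conditionally, $\mathbb E\bar\phi_i^2\le\|\phi\|_\infty^2/Q$. Also, if $\phi\ne0$,
$$
\mathbb E(t_1-t_2)^2\le\frac{\mathbb E(t_1^2-t_2^2)^2}{t_1^2+t_2^2}\le\frac{2\sum_a\phi(a)^4}{Q\sum_a\phi(a)^2}\le\frac{2\|\phi\|_\infty^2}Q,
$$
where we used that $t_1^2+t_2^2$ does not depend on the split. Removing the conditioning, we obtain
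$$
\mathbb E(s_1-s_2)^2\le C\,\mathbb E\|\psi\|_2^2+\frac CQ\,\mathbb E\|\phi\|_\infty^2 .\tag{22}
$$

*Step 4: the two error terms.* For distinct $a,a'\in B$, the difference $\phi(a)-\phi(a')$ is the average of $G(a,b)-G(a',b)$ over $b\in B\setminus\{a,a'\}$. In particular, $\|\phi\|_\infty\le\operatorname{osc}\phi\le2$.

Choose $a,a'$ attaining this oscillation. With conditional probability at least $1/6$, both fall in $B_1$, and $z_2$ is then uniform on $B\setminus\{a,a'\}$. Given the blocks alone, $X_3,\dots,X_k$ are independent and uniform in their blocks. By (20) and exchangeability,
$$
\mathbb E\|\phi\|_\infty^2\le2\,\mathbb E\operatorname{osc}\phi\le12\,\mathbb E\operatorname{osc}_1F\le\frac{48D^2}k .\tag{23}
$$

The vanishing row sums of $\psi$ imply that its values are negatively correlated on pairs sharing one item and positively correlated on disjoint pairs. Hence, for four uniformly chosen distinct items of $B$, the double difference
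$$
G(a,b)-G(a',b)-G(a,b')+G(a',b')
$$
has mean square at least $4\|\psi\|_2^2$.

Now draw $a,a'$ from $B_1$ and $b,b'$ from $B_2$, independently and uniformly. The four items are distinct with probability at least $1/4$. On that event they are uniformly distributed among distinct items of $B$, once we average over the split. Given the blocks, this double difference has mean square $4\sum_{I\supseteq\{1,2\}}(1-\rho)^{2|I|-4}\|F_I\|_2^2$. Therefore
$$
\mathbb E\|\psi\|_2^2\le4\,\mathbb E\sum_{I\supseteq\{1,2\}}(1-\rho)^{2|I|-4}\|F_I\|_2^2 .
$$
Integration against $2(1-\rho)\,d\rho$ produces the factor $1/(|I|-1)$. Exchangeability replaces the condition $I\supseteq\{1,2\}$ by the weight $|I|(|I|-1)/\{k(k-1)\}$. Since $|I|\le D$,
$$
k\int_0^12(1-\rho)\,\mathbb E\|\psi\|_2^2\,d\rho\le\frac{4D}{k-1}\,W .\tag{24}
$$

*Step 5: conclusion.* Insert (21)–(24) into (19). We have $\int_0^1\min\{D^2/\rho,4D^4\}\,d\rho=D^2\{1+\log(4D^2)\}$ and $1/Q\le2\alpha$, so
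$$
W\le\frac{CD^2\log(2D)}k+CD^2\alpha+\frac{CD}k\,W .
$$
The last term is at most $W/2$ because $k/D$ is large. Together with (18), this proves the theorem. ∎
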